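# Discriminating Traces with Perturbed Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How hard is it to find the branch conditions behind a program's running time, when traces come from an arbitrary workload and each is timed once, with noise? If time is governed by a decision tree of depth $k$ over $m$ predicates, the known guarantees require time $m^{\Theta(k)}$. We show that a tiny random perturbation of the cost of each path breaks this barrier. For $k=O(\log m)$ and perturbations of inverse-polynomial size, the timing function can be learned to any fixed accuracy in time $m^{O(\sqrt k)}$, under every distribution of traces. In time $m^{O(k^{2/3})}$ we obtain a nearly optimal decision-tree discriminant with no more leaves than the true tree. One noisy bit per trace suffices.

## 1 Introduction

Tizpaz-Niari, Černý, Chang, Sankaranarayanan and Trivedi [1] introduced *trace-set discrimination*: explain the timing labels of program traces by Boolean formulae over $m$ predicates, such as which methods were called. They gave two methods. Integer programming has guarantees, but handles only conjunctions and solves an NP-hard problem. Greedy decision tree learning is fast and expressive, but has no guarantee.

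A guarantee for trees faces a well-known obstacle. For trees of depth $k$, the general algorithms are degree-$k$ regression and, for noiseless labels, that of Ehrenfeucht and Haussler [2]. Both take time $m^{\Theta(k)}$ in the worst case, and statistical query algorithms cannot do better [3]. For $k=\log m$, Vardi [4] rules out time $m^{o(\log m/(\log\log m)^2)}$ under a subexponential LWE assumption. The usual escape is to assume independent or weakly dependent predicates [6–8]. That assumption fails for traces, where one method calls another.

Timing offers a different escape. The cost of a path is a real number determined by the compiler and the hardware, and nobody chooses its low-order digits. Following smoothed analysis [5], we let an adversary choose the tree, the distribution of traces and the nominal costs. We then perturb only the path costs.

Our contributions are as follows.

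- We show that perturbed trees of depth $k=O(\log m)$ are learnable in time $m^{O(\sqrt k)}$ under every distribution. Sums of polynomially many trees, which model sequences of procedures, take time $m^{O(k^{2/3})}$ (Section 3).
- We give a randomized rule for selecting conjunctions that nearly spans the true branch conditions while revealing little about the perturbation. A single perturbation can therefore support many adaptive rounds (Section 4).
- We recover an explicit tree, no larger than the true one, whose accuracy is within $\varepsilon$ of every discriminant. This takes time $m^{O(k^{2/3})}$, even for inverse-polynomial $\varepsilon$ (Section 5).

## 2 Timing Analysis in the Presence of Decoys

Perturbing the costs does not by itself rescue greedy learning. Let $k\ge2$, let $p_1,\dots,p_k$ be uniform bits, and let the nominal time be $\frac14+\frac12(p_1\oplus\dots\oplus p_k)$. Add a number from $[0,\sigma]$ to the cost of each of the $2^k$ paths. Let every other predicate be a *decoy* that independently agrees with the parity with probability $\frac12+\theta$, where $\sigma\ll\theta\ll m^{-1/2}$.

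Splitting on a true predicate separates the mean times by at most $\sigma$. Splitting on a decoy separates them by at least $\theta-\sigma$. A greedy learner thus prefers the decoys, although all of them together say almost nothing about the parity.

Subtracting what the decoys explain raises two further problems. First, a true branch condition may be nearly a linear combination of other conditions, so that no correlation test singles it out. We therefore maintain a *subspace* that nearly contains the true conditions. Second, what we subtract depends on the perturbation, and might cancel exactly the signal that the perturbation creates. We therefore make each round insensitive to the finer digits of the costs, and use those digits in the next round.

Each of $q$ rounds descends about $k/q$ levels of the tree. A round examines $m^{O(k/q)}$ conjunctions and multiplies the dimension by a polynomial factor. The choice $q\approx\sqrt k$ balances these two costs.

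## 3 Perturbed Trace-Set Discrimination Problem

As in [1], a trace is identified with the valuation $\tau\in\{0,1\}^m$ of the predicates. We assume $m,s\ge2$ and $k\ge1$.

**Definition 1 (Paths).** A *path structure* consists of $T$ decision trees over the predicates, each of depth at most $k$, with at most $s$ leaves in total. The leaves are called *paths* and form the set $\Pi$. For a node $v$, the function $\chi_v(\tau)\in\{0,1\}$ indicates that $\tau$ reaches $v$.

**Definition 2 (Perturbed time).** Fix an arbitrary path structure, an arbitrary distribution $D$ on traces, a number $0<\sigma\le1/T$, and an arbitrary function $f^\circ:\{0,1\}^m\to[0,1-T\sigma]$. Then draw $\xi$ uniformly from $[0,1]^\Pi$, once. The *mean time* is
$$f_\xi=f^\circ+\sigma\sum_{v\in\Pi}\xi_v\chi_v .$$

**Definition 3 (Samples).** Given $\xi$, samples are i.i.d. triples $(\tau,y,z)$ with $\tau\sim D$ and $y,z\in[0,1]$ such that
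$$\mathbb E[y\mid\tau]=f_\xi(\tau),\qquad \mathbb E[z\mid\tau]=g(\tau):=\sum_{v\in\Pi}c_v\chi_v(\tau),\qquad c_v\in[0,1].$$
The coefficients $c_v$ and the noise are otherwise arbitrary and may depend on $\xi$. The learner knows $m,k,s,T,\sigma$ and must predict $g$.

The main case is $z=y$, with $f^\circ$ a sum of nonnegative path costs. The learner then predicts time from time alone, and $y$ may be just the bit "slow or fast". Alternatively, $z$ may be an output determined by the path, while $f^\circ$ includes any padding fixed before the perturbation.

**Theorem 1.** *For every $q\in\{1,\dots,k\}$ and $\varepsilon\in(0,\frac12)$, a randomized algorithm outputs $h:\{0,1\}^m\to[0,1]$ with*
$$\mathbb E\,\mathbb E_{\tau\sim D}\big(h(\tau)-g(\tau)\big)^2\le\varepsilon,$$
*where the outer expectation is over $\xi$, the samples and the algorithm's coins. The running time, and the time to evaluate $h$, are at most*
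$$m^{O(k/q)}\cdot\Big(\frac s\sigma\Big)^{O(q)}\cdot\Big(\frac{kT\log(ms/\sigma)}{\varepsilon}\Big)^{O(q^2)}. \tag{1}$$

**Corollary 1.** *Let $k=O(\log m)$ and $s,1/\sigma\le m^{O(1)}$.*

1. *If $T,1/\varepsilon\le2^{\sqrt{\log m}}$, the time is $m^{O(\sqrt k)}$.*
2. *If $T,1/\varepsilon\le m^{O(1)}$, the time is $m^{O(k^{2/3})}$.*

*Proof.* For the first claim take $q=\lceil\sqrt k\rceil$. The last factor of (1) is then $2^{O(k\sqrt{\log m})}\le m^{O(\sqrt k)}$. For the second take $q=\lceil k^{1/3}\rceil$. ∎

## 4 Discriminant Analysis

Until Section 4.4, fix any traces $\tau_1,\dots,\tau_N$ that do not depend on $\xi$. We view functions of traces as vectors in $\mathbb R^N$, multiplied coordinatewise. All norms are normalized:
$$\langle x,x'\rangle=\frac1N\sum_i x_ix'_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1N\sum_i|x_i|.$$
We write $P_S$ for the orthogonal projection onto a subspace $S$. If $x\in[0,2]^N$ has independent coordinates, each has variance at most 1. Hence for every fixed $S$,
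$$\mathbb E\|P_S(x-\mathbb Ex)\|^2\le \dim S/N. \tag{2}$$

### 4.1 Selecting Conjunctions

Let $(P_w)_{w\in\mathcal W}$ be orthogonal projections, let $W=|\mathcal W|$, and let $S$ be the sum of their ranges. Fix $0<\eta\le1$ and $\Lambda\ge1+2\ln(3W/\eta^2)$. Define the smooth convex function
$$\Phi(r)=\frac{\eta^2}{W}\sum_{w}\exp\Big(\frac{\|P_wr\|^2}{2\eta^2}\Big).$$

**Procedure Select$(x)$.**

1. Compute the residual $r(x)=\arg\min_r\ \frac12\|x-r\|^2+\Phi(r)$.
2. Set $a_w(x)=\frac1W\exp\big(\|P_wr(x)\|^2/2\eta^2\big)$.
3. Draw independent Poisson variables $n_w$ with means $\Lambda a_w(x)$. Select those $w$ with $n_w\ge1$, and return the sum $U'$ of the ranges of their projections.

Put $A=\sum_w a_wP_w$, and let $H$ be the Hessian of $\Phi$ at $r=r(x)$. Differentiation gives
$$\langle\phi,H\phi\rangle=\langle\phi,A\phi\rangle+\eta^{-2}\sum_wa_w\langle P_wr,\phi\rangle^2. \tag{3}$$
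The residual satisfies $r+\nabla\Phi(r)=x$. By the inverse function theorem, $r(x)$ is smooth, with derivative
$$M(x)=(I+H)^{-1},\qquad 0\prec M(x)\preceq I.$$

Suppose $\|x\|\le2$. Comparing the minimizer with $r=0$ gives $\eta^2\sum_wa_w=\Phi(r)\le\eta^2+2\le3$. Therefore
$$\sum_wa_w\le\frac3{\eta^2},\qquad \|P_wr\|^2\le(\Lambda-1)\eta^2,\qquad H\preceq\Lambda A. \tag{4}$$
The second bound uses $\|P_wr\|^2=2\eta^2\ln(Wa_w)$. The third follows from (3) and $\langle P_wr,\phi\rangle^2\le\|P_wr\|^2\|P_w\phi\|^2$.

**Lemma 1.** *Let $\|x\|,\|x'\|\le2$ and $\psi\ne0$.*

- **(a) Size.** *Select$(x)$ selects at most $3\Lambda/\eta^2$ indices in expectation.*
- **(b) Approximation.** *Its output satisfies $\mathbb E\operatorname{dist}^2(\psi,U')\le\langle\psi,M(x)\psi\rangle$.*
- **(c) Stability.** *The total variation distance between Select$(x)$ and Select$(x')$ is at most $\frac{\sqrt\Lambda}{4\eta}\|P_S(x-x')\|$.*
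- **(d) Averaging.** *If $\|x\|\le1$, $0<\rho\le1$, and $t$ is uniform in $[0,\rho/\|\psi\|]$, then for every $w$,*
$$\mathbb E_t\langle\psi,M(x+t\psi)\psi\rangle\le\|\psi-P_w\psi\|^2+\frac{4\eta\sqrt\Lambda}{\rho}\|\psi\|^2 .$$

*Proof.* Part (a) follows from (4).

(b) Let $\psi_0=(I+\Lambda A)^{-1}\psi$ and $\phi=\sum_wn_wP_w\psi_0$. Then $\phi\in U'$ and $\mathbb E\phi=\Lambda A\psi_0=\psi-\psi_0$. The $n_w$ are independent with variances $\Lambda a_w$, so
$$\mathbb E\|\psi-\phi\|^2=\|\psi_0\|^2+\Lambda\langle\psi_0,A\psi_0\rangle=\langle\psi,(I+\Lambda A)^{-1}\psi\rangle .$$
Since $H\preceq\Lambda A$, this is at most $\langle\psi,M(x)\psi\rangle$.

(c) The function $\Phi$ depends only on $P_Sr$, so the weights depend only on $P_Sx$. Move from $P_Sx$ to $P_Sx'$ in unit time, at constant velocity $\dot x$. Then $\dot r=M\dot x$ and $\dot a_w=a_w\langle P_wr,\dot r\rangle/\eta^2$. By (3),
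$$\sum_w\frac{\dot a_w^2}{a_w}\le\frac{\langle\dot r,H\dot r\rangle}{\eta^2}=\frac{\langle\dot x,H(I+H)^{-2}\dot x\rangle}{\eta^2}\le\frac{\|\dot x\|^2}{4\eta^2}.$$
Thus the vector $(\sqrt{a_w})_w$ travels a Euclidean distance of at most $\|\dot x\|/4\eta$. The Hellinger affinity of the two product Poisson laws is
$$\mathsf{aff}=\exp\Big(-\frac\Lambda2\sum_w\big(\sqrt{a_w(x)}-\sqrt{a_w(x')}\big)^2\Big).$$
Their total variation distance is at most $\sqrt{1-\mathsf{aff}^2}\le\sqrt\Lambda\,\|\dot x\|/4\eta$.

(d) Let $\psi'=P_w\psi$ and $M=M(x+t\psi)$. Since $0\preceq M\preceq I$,
$$\begin{aligned}\langle\psi,M\psi\rangle&=\langle\psi-\psi',M(\psi-\psi')\rangle+2\langle\psi',M\psi\rangle-\langle\psi',M\psi'\rangle\\&\le\|\psi-\psi'\|^2+2\langle\psi',M\psi\rangle .\end{aligned}$$
Now $\langle\psi',M\psi\rangle$ is the derivative in $t$ of $\langle\psi,P_wr(x+t\psi)\rangle$. By (4), that function has absolute value at most $\|\psi\|\eta\sqrt\Lambda$. Its average derivative over an interval of length $\rho/\|\psi\|$ is therefore at most $2\|\psi\|^2\eta\sqrt\Lambda/\rho$. ∎

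Parts (b) and (d) do not claim that the right conjunction is selected. They show that, after a small random shift along $\psi$, the selected ones approximate $\psi$ almost as well.

### 4.2 Spanning the Paths

Let $b=\lceil k/q\rceil$. Let $\mathcal W$ consist of all conjunctions of at most $b$ literals, including the empty one, so that $W\le(2m+1)^b$. Given $\beta\in(0,\frac12]$, set
$$\eta_j=\frac\sigma s\Big(\frac{\beta^2}{\Lambda}\Big)^j\quad(0\le j\le q),\qquad R=\prod_{j=1}^q\frac{3\Lambda}{\eta_j^2}.$$
Here $\Lambda$ is the least positive integer with $\Lambda\ge1+2\ln(3W/\eta_q^2)$. The right side depends on $\Lambda$ only through the term $4q\ln\Lambda$, so
$$\Lambda=O\big(k\log m+\log(s/\sigma)+q\log(q/\beta)\big). \tag{5}$$

**Procedure Grow$(x)$.** Let $U_0$ be the space of constant vectors. For $j=1,\dots,q$, obtain $U_j$ from Select$(x)$, with $\eta=\eta_j$ and with $P_w$ the projection onto $U_{j-1}w=\{\phi w:\phi\in U_{j-1}\}$. Return $U_q$.

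When $\|x\|\le2$, Lemma 1(a) and induction give $\mathbb E\dim U_j\le R$ for all $j$. We first analyze the *ideal run*, Grow$(f_\xi)$, which sees the mean times without noise.

**Lemma 2.** *In the ideal run, with expectation over $\xi$ and the coins,*
$$\mathbb E\sum_{v\in\Pi}\operatorname{dist}^2(\chi_v,U_q)\le6q\beta T.$$

*Proof.* Fix one of the $T$ trees. Let $F_j$ consist of its nodes at depth $jb$ and its leaves at smaller depth. Put
$$\Delta_j=\mathbb E\sum_{v\in F_j}\operatorname{dist}^2(\chi_v,U_j).$$
Then $\Delta_0=0$, and $F_q$ is the set of leaves. It suffices to show that $\Delta_j\le\Delta_{j-1}+6\beta$.

Fix $v\in F_j$ with $\psi=\chi_v\neq0$. Let $u\in F_{j-1}$ be its ancestor, possibly $v$ itself. Then $\psi=\chi_uw_v$, where $w_v\in\mathcal W$ collects the tests from $u$ to $v$. Let $s_v$ be the number of leaves in the subtree of $v$.

Let $e(x,x')$ be the expected value of $\operatorname{dist}^2(\psi,U_j)$ when rounds $1,\dots,j-1$ use input $x$ and round $j$ uses input $x'$. Always $0\le e\le\|\psi\|^2$. We must bound $\mathbb E\,e(f_\xi,f_\xi)$. Set
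$$\rho=\eta_j\sqrt\Lambda/\beta\le\beta\sigma/s,$$
and draw $t$ uniformly from $[0,\rho/\|\psi\|]$, independently of everything else.

*Step 1: shift the costs.* Adding $t\psi$ to $f_\xi$ amounts to adding $t/\sigma$ to $s_v$ coordinates of $\xi$. This changes the law of $\xi$ by at most $s_vt/\sigma$ in total variation. Since $t\|\psi\|^2\le\rho$,
$$\mathbb E\,e(f_\xi,f_\xi)\le\mathbb E\,e(f_\xi+t\psi,f_\xi+t\psi)+\beta s_v/s .$$

*Step 2: undo the shift in the earlier rounds.* The inputs $f_\xi$ and $f_\xi+t\psi$ have norm at most 2 and differ by at most $\rho$. Couple their first $j-1$ rounds one at a time. By Lemma 1(c), the runs disagree with probability at most
$$\rho\sum_{1\le i<j}\frac{\sqrt\Lambda}{4\eta_i}\le\frac{\rho\sqrt\Lambda}{2\eta_{j-1}}=\frac\beta2 .$$
Hence
$$\mathbb E\,e(f_\xi+t\psi,f_\xi+t\psi)\le\mathbb E\,e(f_\xi,f_\xi+t\psi)+\tfrac\beta2\|\psi\|^2 .$$

*Step 3: average over the shift.* In the experiment defining $e(f_\xi,f_\xi+t\psi)$, the space $U_{j-1}$ comes from the ideal run, and $t$ is independent of $(\xi,U_{j-1})$. Condition on that pair and apply Lemma 1(b) and (d):
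$$\mathbb E\,e(f_\xi,f_\xi+t\psi)\le\mathbb E\operatorname{dist}^2(\psi,U_{j-1}w_v)+4\beta\|\psi\|^2 .$$
Moreover,
$$\operatorname{dist}^2(\psi,U_{j-1}w_v)\le\big\|(\chi_u-P_{U_{j-1}}\chi_u)\,w_v\big\|^2 .$$

Now sum over $v\in F_j$. For each $u$, the conjunctions $w_v$ of its descendants in $F_j$ partition $\{0,1\}^m$. So the last terms sum to at most $\Delta_{j-1}$ in expectation. Also $\sum_v\|\chi_v\|^2=1$ and $\sum_vs_v\le s$. Thus
$$\Delta_j\le\Delta_{j-1}+\beta+\beta/2+4\beta. \qquad ∎$$

### 4.3 From Paths to Predictions

Linear regression on $U_q$ could let the errors of different paths reinforce one another, losing a factor of $s$. We avoid this loss by using the identity $\chi_v=\chi_v^2$.

**Lemma 3.** *Let $U$ be a fixed subspace with $\dim U\le R'$. Let $\Delta=\sum_{v\in\Pi}\operatorname{dist}^2(\chi_v,U)$ and $\delta>0$. Let $z\in[0,2]^N$ have independent coordinates and mean $g$. A convex program computes from $U$ and $z$ a vector $\hat g\in[0,1]^N$ with*
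$$\mathbb E\|\hat g-g\|^2\le2\delta+4\sqrt{T\Delta}+\frac{4TR'^2}{\delta\sqrt N}.$$

*Proof.* Let $(\phi_a)$ be an orthonormal basis of $U$, and let $G=\{i:\sum_a\phi_a(i)^2\le R'/\delta\}$. By Markov's inequality, $G$ omits at most a $\delta$ fraction of the indices. Let $Q$ project onto the span of the vectors $1_G\phi_a\phi_{a'}$, which has dimension at most $R'^2$. With $B=TR'/\delta$, define
$$\hat g=\arg\min_{x\in[0,1]^N}\ \|x\|^2+2B\|Q(x-z)\| .$$

For the analysis, let $\tilde g=1_G\sum_vc_v(P_U\chi_v)^2$, which lies in the range of $Q$. On $G$, Cauchy–Schwarz gives $(P_U\chi_v)^2\le\|\chi_v\|^2R'/\delta$. Since $\sum_{v\in\Pi}\|\chi_v\|^2=T$, we get $\|\tilde g\|\le B$. Also
$$\|g-\tilde g\|_1\le\delta+\sum_v\|\chi_v^2-(P_U\chi_v)^2\|_1\le\delta+2\sum_v\|\chi_v\|\operatorname{dist}(\chi_v,U)\le\delta+2\sqrt{T\Delta}.$$

Write $\nu=\|Q(g-z)\|$ and $\hat\nu=\|Q(\hat g-z)\|$. Since $g$ is feasible,
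$$\|\hat g\|^2-\|g\|^2\le2B(\nu-\hat\nu).$$
Since the coordinates of $\hat g-g$ lie in $[-1,1]$,
$$|\langle\hat g-g,g\rangle|\le\|g-\tilde g\|_1+B(\nu+\hat\nu).$$
Together these give
$$\|\hat g-g\|^2=\|\hat g\|^2-\|g\|^2-2\langle\hat g-g,g\rangle\le2\|g-\tilde g\|_1+4B\nu .$$
Finally, $\mathbb E\nu\le R'/\sqrt N$ by (2). ∎

### 4.4 Proof of Theorem 1

**Algorithm.** Set $\delta=\varepsilon/20$, $\beta=\delta^2/(6qT^2)$, $R'=R/\delta$, and
$$N=\Big\lceil\frac{\Lambda WR}{\eta_q^2\delta^2}+\frac{16T^2R'^4}{\delta^4}\Big\rceil .$$
Draw $N$ samples and independent fair bits $\kappa_1,\dots,\kappa_N$. Put $y'_i=2\kappa_iy_i$ and $z'_i=2\kappa_iz_i$. Run Grow$(y')$. If $\dim U_q\le R'$, apply Lemma 3 to $U_q$ and $z'$. Otherwise set $\hat g=0$.

**Noise.** Condition on the traces, which are independent of $\xi$. Given also $\xi$, the pairs $(y'_i,z'_i)$ are independent over $i$, with $\mathbb Ey'=f_\xi$ and $\mathbb Ez'=g$.

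Couple Grow$(y')$ with the ideal run, using an optimal coupling in each round for as long as they agree. The ideal run keeps its own transition probabilities. Given $\xi$, it is therefore independent of $(y',z')$.

Let $S_j=\sum_wU_{j-1}w$ in the ideal run, so $\mathbb E\dim S_j\le WR$. By Lemma 1(c), inequality (2) and Jensen's inequality, the runs disagree with probability at most
$$\sum_{j=1}^q\frac{\sqrt\Lambda}{4\eta_j}\,\mathbb E\|P_{S_j}(y'-f_\xi)\|\le\frac{\sqrt\Lambda}{2\eta_q}\sqrt{\frac{WR}N}\le\delta .$$
In the ideal run, $\dim U_q>R'$ has probability at most $\delta$. The squared error never exceeds 1. Applying Lemmas 2 and 3 to the ideal run, and Jensen's inequality again, we obtain
$$\mathbb E\|\hat g-g\|^2\le\delta+\delta+2\delta+4\sqrt{6q\beta T^2}+\delta=9\delta .$$

**Running time.** We have
$$R=(3\Lambda)^q(s/\sigma)^{2q}(\Lambda/\beta^2)^{q(q+1)}.$$
By (5), every fixed polynomial in $N$ and $W$ is bounded by (1).

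All subspaces used are spanned by 0/1 vectors, so their projections are rational matrices computable in polynomial time. By (4), the minimization in Select can be restricted to $\|P_wr\|\le\eta\sqrt\Lambda$, where the exponentials are at most $e^{\Lambda/2}$. Both objectives are strongly convex. The ellipsoid method therefore finds their minimizers to exponentially small error in polynomial time. We take enough precision that the changes in the selection probabilities and in $\hat g$ add at most $\delta$ to the expected error. The total is at most $10\delta=\varepsilon/2$.

**Unseen traces.** Let $J$ be a uniform index, so that $\mathbb E(\hat g_J-g(\tau_J))^2\le\varepsilon/2$. Conditioned on $\kappa_J=0$, this expectation is at most $\varepsilon$, and the algorithm does not use $y_J$ or $z_J$.

The hypothesis $h$ stores $J$, the other $N-1$ samples with their bits, and the algorithm's coins. Given $\tau$, it sets $\tau_J=\tau$ and $\kappa_J=0$, runs the algorithm, and returns $\hat g_J$. For $\tau\sim D$ this is exactly the conditioned experiment. ∎

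## 5 Explaining Traces with Decision Trees

An analyst needs an explanation that can be read, and the hypothesis of Theorem 1 is not one. We now extract a decision tree from it.

Let $T=1$, and let $f^\circ$ be constant on each path. Each sample also carries one of $K\le m$ labels, drawn from a distribution $d_\tau$ that depends only on the path of $\tau$. The measurement $y$ may simply be the indicator of one label. A discriminant $\Psi$ assigns labels to traces. The population version of the weighted accuracy of [1] is
$$\alpha(\Psi)=\mathbb E_{\tau\sim D}\,d_\tau(\Psi(\tau)).$$
Let $\alpha^*$ be its maximum over all discriminants, of any size or form.

**Theorem 2.** *In this setting, for every $q\in\{1,\dots,k\}$ and $\varepsilon\in(0,\frac12)$, a randomized algorithm outputs a decision-tree discriminant $\Psi$ with at most $s$ leaves and $\mathbb E[\alpha^*-\alpha(\Psi)]\le\varepsilon$. It runs in time*
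$$m^{O(k/q)}\cdot\Big(\frac{ks\log m}{\sigma\varepsilon}\Big)^{O(q^2)} .$$
*If $k,s,1/\sigma,1/\varepsilon\le m^{O(1)}$, the choice $q=\lceil k^{1/3}\rceil$ gives $m^{O(k^{2/3})}$.*

*Proof.* Put
$$\delta=\frac\varepsilon5,\qquad\gamma=\frac{\delta\sigma}{4s^2},\qquad n=\Big\lceil\frac{s\ln(4ms)+\ln(1/\delta)}\delta\Big\rceil .$$

*Clustering.* Two given paths have mean times within $4\gamma$ of each other with probability at most $8\gamma/\sigma$. So, except with probability $\delta$, all pairs differ by more than $4\gamma$.

Apply Theorem 1 with $z=y$ and error $\delta\gamma^2/n$, and evaluate $h$ on $n$ fresh traces. By Markov's inequality, except with probability $\delta$, all $n$ predictions are within $\gamma$ of the mean times. When both events hold, two of these traces follow the same path exactly when their predictions differ by at most $2\gamma$. This partitions them into classes, one for each path that occurs.

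*Building the tree.* Given two or more classes, find a predicate that is constant on each class but not on their union. One exists: the predicate tested at the lowest common ancestor of their paths. Split on any such predicate and recurse. The result has one leaf per class, hence at most $s$ leaves. If the procedure fails or finds more than $s$ classes, return a single leaf.

*Generalization.* For the analysis, name each leaf by the true path of its class. There are at most $(4ms)^s$ trees with at most $s$ leaves named in this way. Except with probability $(4ms)^se^{-\delta n}\le\delta$, every such tree that names all $n$ traces correctly errs on at most a $\delta$ fraction of $D$. Our tree thus misnames a new trace with overall probability at most $4\delta$.

*Labels.* Giving each leaf the most likely label of its named path loses at most $4\delta$ in expected accuracy. We instead give it the most frequent label among $O(s\log(2K)/\delta^2)$ fresh samples. This maximizes empirical accuracy over at most $K^s$ labellings. By Hoeffding's inequality, it loses at most a further $\delta$ in expectation.

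The time bound follows from (1). ∎

If all label probabilities are at least $p>0$, then $\Psi$ also has expected log-likelihood per trace within $\varepsilon/p$ of the maximum, since $\ln$ is $(1/p)$-Lipschitz on $[p,1]$. Thus the theorem covers both objectives of [1].

**Limitations.** The algorithms do not run in polynomial time at logarithmic depth, and we make no claim of practical speed. The distribution of traces must not depend on the perturbation. The learned tree has at most $s$ leaves but may be deeper than the true tree.

For a single tree, the clustering step is easy if the same trace can be replayed until its mean time is known to within $\gamma$. Our results need no replay. For sums of many trees, replay to inverse-polynomial precision does not in general distinguish the combinations of paths.

## 6 Related Work

**Perturbed distributions.** Kalai and Teng [6] learn decision trees in polynomial time under perturbed product distributions. For juntas, this model was studied for ID3 [7] and extended to Markov random fields with perturbed external fields [8]. Greedy heuristics can still fail on general trees [9]. These results restrict the distribution and allow exact Boolean labels, so they are incomparable with ours. Trees with random outputs are probabilistic concepts [10]. Under the uniform distribution they can be learned in quasipolynomial time, even with adversarial noise [11].

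**Random targets.** Freund et al. [12] learn automata with adversarial structure and random labels from random walks. Generic coefficients have been used to learn sparse polynomials [13] and staircase functions [14] under the uniform distribution. Angluin et al. [15] prove statistical query lower bounds for random trees when the distribution may depend on the target. Boix-Adserà [16] extracts trees under arbitrary distributions when a representation that linearly contains the node indicators is *given*. Lemma 2 constructs an approximate representation of this kind from one scalar per trace. We know of no earlier $m^{o(k)}$ bound for perturbed trees with noisy measurements and arbitrary distributions.

**Techniques.** Select is a form of multiple kernel learning; see Bach [17] for a version over hierarchies of products. Lemma 1(b) is a Poisson form of Maurey's sampling argument [18]. Lemma 1(d) is in the spirit of isolation arguments in smoothed analysis [19]. Controlling adaptivity through stability follows Dwork et al. [20]. The estimator in Lemma 3 is a penalized form of multiaccurate prediction [21]. The passage to unseen traces follows the prediction model of [22], and Theorem 2 uses Occam's razor [23].

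## 7 Conclusion

**Summary.** An inverse-polynomial perturbation of path costs lowers the exponent for learning logarithmic-depth timing trees from $k$ to $\sqrt k$, with no assumption on the workload. With exponent $k^{2/3}$, one can learn sums of polynomially many trees, or recover a nearly optimal discriminant that is no larger than the true tree.

**Future Work.** The main open question is whether polynomial time is possible. One obstacle is that each round multiplies the dimension of $U_j$, although only $s$ of its directions are needed. It also remains open to treat small trees of large depth, and programs with loops.
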